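# The Memory of M(s)stab(ℓ): Exact Termination along a Chain of Recycled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what happens when the recycling data of M(s)stab(ℓ) is handed from every linear system to the next. We assume exact arithmetic, a regular nonderogatory matrix of order $N\ge s^2\ell+s$ with $s\ge2$, a canonical cut-space and generic right-hand sides. The nonzero relaxations may be chosen by any rule.

Then the iteration, in basis-independent form, never breaks down, and it remembers exactly $s-1$ systems. If $J_\kappa$ is the number of cycles after which data was fetched from system $\kappa$, the smallest $\mathcal M$-space of system $\iota$ has dimension $N-\sum_{k=1}^{s-1}(s-k)J_{\iota-k}$. This number determines the cycle of termination.

If data is always fetched as late as possible, the cost of system $k+1$ relative to the first is, up to rounding terms, the probability that the running total of a fair $s$-sided die hits $k$. The cost settles near $2N/s$ matrix-vector products, which is $2s/(s+1)$ times the cost of never updating the data.

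**AMS subject classifications.** Primary, 65F10; Secondary, 15A21, 93B27.

**Key words.** Sequence of linear systems, Krylov subspace recycling, IDRstab, Sonneveld spaces, invariant factors, finite termination.

## 1. Introduction

We study sequences of linear systems
$$Ax^{(\iota)}=b^{(\iota)},\qquad \iota=1,2,\dots,$$
with one matrix $A\in\mathbb C^{N\times N}$, in which a right-hand side becomes available only after the preceding system has been solved.

### 1.1. Chained Recycling

Neuenhofen's method M(s)stab(ℓ) [9] runs the iteration IDR(s)stab(ℓ) [12], but takes its $s$ initial auxiliary vectors from an earlier run. If these went through $J$ cycles, the new residual starts in a so-called $\mathcal M$-space whose dimension is smaller than $N$ by $(s-1)J$.

The new run produces auxiliary vectors too, and they can be passed on in turn. Does the gain accumulate along such a *chain*? How much of the first run is left in the tenth?

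#### 1.1.1. Literature Review

Most recycling methods update their recycled space after each system; see the survey [14]. For IDR(s) [13], passing the auxiliary vectors from each system to the next was proposed by Miltenberger [7], as described in [9]. The method SRIDR(s) [8] reuses the relaxations as well, and so stays inside the original Sonneveld spaces.

The $\mathcal M$-spaces of [9] explain why free relaxations also work. That paper gives an upper bound on the termination level after one hand-over, and its experiments keep the data of the first run fixed. Further work is in [10, 11, 15]; of [11] and [15] we have seen only the abstracts. We know of no analysis of a long chain.

Several of our tools have predecessors.

- Collignon, Sleijpen and van Gijzen [2] view IDR(s) as a deflation method in which the numbers $1/\omega_j$ are eigenvalues of multiplicity $s$. See also [5], and [15] for a spectral approach to recycling.
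- The correspondence between conditioned invariant subspaces [1] and polynomial modules is classical [4].
- That breakdowns are exceptional for a single system is known for Lanczos-type methods [6, 16]. In a chain this needs a new proof, because the recycled vectors are far from generic.

#### 1.1.2. Outline

The auxiliary vectors define a deflated matrix with $s$ invariant factors. We show that these behave like a shift register. A new right-hand side removes the largest factor, the others move up by one place, and the run multiplies all of them by its stabilization polynomial.

### 1.2. New Contributions

Under the assumptions of the abstract, which are made precise in section 2, we prove three results.

1. For arbitrary fetching points and nonzero relaxations, we exclude breakdowns and determine the smallest $\mathcal M$-space and the termination cycle of every system (Theorem 1).
2. For the latest fetching points we give the cost of every system, with an error bound independent of $N$ and $\iota$ (Theorem 2).
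3. The latest fetching points minimize the mean dimension of the $\mathcal M$-spaces over all chains, and we find its exact limit (Theorem 3).

All statements concern finite termination. We claim nothing about round-off or about the time needed to reach a positive tolerance.

### 1.3. Structure

Section 2 fixes the algorithm and explains the idea. Section 3 translates $\mathcal M$-spaces into polynomial modules and analyses one run. Section 4 treats the chain. Section 5 gives examples and discusses the fetching point.

## 2. M(s)stab(ℓ) along a Chain

Let $P\in\mathbb C^{N\times s}$ span the cut-space $\mathcal P$. We write $\mathcal K_j$ for (block) Krylov subspaces and $a_+=\max\{a,0\}$. Throughout we assume:

- $A$ is regular and nonderogatory, $s\ge2$, $\ell\ge1$ and $N\ge s^2\ell+s$.
- We are in the *canonical case* of [9], that is, $\dim\mathcal K_j(A^H;\mathcal P)=\min\{N,js\}$ for all $j\ge0$.

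Almost every $P$ is canonical. Indeed, the condition is Zariski open, and it holds for the columns $(A^H)^{\lfloor iN/s\rfloor}c$, $0\le i<s$, where $c$ is a cyclic vector of $A^H$.

A property holds for *generic* vectors if it holds outside the zero set of a nonzero polynomial.

### 2.1. The Algorithm

We omit the updates of $x$ and of $U=A^{-1}V$, which do not affect the residual.

**Algorithm 1.** Given a residual $r$ and $V\in\mathbb C^{N\times s}$, repeat the following.

- For $k=0,\dots,\ell-1$ perform one *cycle*:
  - **(a)** Choose $\gamma$ with $P^HA^k(r-V\gamma)=0$ and set $r:=r-V\gamma$. Stop if $r=0$.
  - **(b)** With $\Pi_k=I-V(P^HA^kV)^{-1}P^HA^k$, set $V:=[\Pi_kAr,(\Pi_kA)^2r,\dots,(\Pi_kA)^sr]$.
- **(c)** Choose a polynomial $q$ of degree $\ell$ with $q(0)=1$. Set $r:=q(A)r$ and $V:=q(A)V$.

The condition on $q$ says that the relaxations are nonzero. A *breakdown* occurs if $\gamma$ does not exist in (a), or if $P^HA^kV$ is singular in (b). Implemented with level vectors as in [9], a cycle costs $s+1$ matrix-vector products (MVs).

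Only the range of $V$ matters here. The $i$th new column in [9, Algorithm 1] lies in $\mathcal K_i(\Pi_kA;\Pi_kAr)$, so both versions agree as long as those columns span the space in (b). We do not consider failures caused by a particular choice of basis.

**Definition 1 (Chain).** A *fetching point* is a completion of step (c) at which $P^HV$ is regular. Its *level* is the number of cycles performed so far in the run.

Let $r^{(\iota)}$ be the initial residual of system $\iota$. In a *chain*, the first run has the Krylov start $V^{(1)}=[Ar^{(1)},\dots,A^sr^{(1)}]$. Run $\iota+1$ starts with the matrix $V^{(\iota+1)}$ taken at a fetching point of run $\iota$.

We denote the level of this point by $J_\iota$, and the product of the polynomials $q$ applied up to it by $p_\iota$. Thus $\deg p_\iota=J_\iota$. For $\iota\le0$ we put $J_\iota=0$ and $p_\iota=1$.

### 2.2. Geometric Idea

Every $\mathcal M$-space with cut-space $\mathcal P$ satisfies
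$$A(\mathcal M\cap\mathcal P^\perp)\subseteq\mathcal M. \tag{2.1}$$
This follows from the nestedness theorem [9, Theorem 1], and it says that $\mathcal M$ is conditioned invariant.

**Definition 2 (Deflated Matrix and Smallest $\mathcal M$-Space).** Let $P^HV$ be regular and $\Pi=I-V(P^HV)^{-1}P^H$. The *deflated matrix* is $Z=\Pi A|_{\mathcal P^\perp}$. We put
$$\mathcal M(V,r)=\operatorname{range}V\oplus\mathcal K_N(Z;\Pi r),\qquad m_\iota=\dim\mathcal M(V^{(\iota)},r^{(\iota)}).$$

A subspace containing $\operatorname{range}V$ satisfies (2.1) exactly when its intersection with $\mathcal P^\perp$ is $Z$-invariant. Hence $\mathcal M(V,r)$ is the smallest subspace with (2.1) that contains $r$ and $\operatorname{range}V$. No choice of add-spaces can give a smaller one.

**Intuition.** For $s=3$ the invariant factors of $Z$ will turn out as follows. Each $*$ stands for a remainder left by the last run.

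| data fetched from | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|
| run 1 | $p_1$ | $p_1$ | $p_1*$ |
| run 2 | $p_2$ | $p_2p_1$ | $p_2p_1*$ |
| run 3 | $p_3$ | $p_3p_2$ | $p_3p_2p_1*$ |
| run 4 | $p_4$ | $p_4p_3$ | $p_4p_3p_2*$ |

The Krylov subspace of a single vector sees only the last column. The other columns are the gain from recycling, and $p_1$ loses one of them with every system.

## 3. A Lattice Model of $\mathcal M$-Spaces

### 3.1. Lattices

Let $R=\mathbb C[z]$. We expand $w\in\mathbb C(z)^s$ at infinity and write $[w]_j$ for the coefficient of $z^{-j-1}$. We identify $x\in\mathbb C^N$ with
$$P^H(zI-A)^{-1}x=\sum_{j\ge0}P^HA^jx\;z^{-j-1}.$$
This map is injective in the canonical case. Under the identification,
$$zx=Ax+P^Hx .$$
Hence $F=R^s\oplus\mathbb C^N$ is a finitely generated $R$-submodule of $\mathbb C(z)^s$. It is free of rank $s$.

For a submodule $L\subseteq F$ and $j\in\mathbb Z$ let
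$$L_j=\{w\in L:\ [w]_i=0\text{ for all }i<j\}.$$
Then $F_0=\mathbb C^N$ and $F_1=\mathcal P^\perp$, and $A$ acts on $F_1$ as multiplication by $z$. The canonical case gives $\dim F_j=(N-js)_+$ for all $j\in\mathbb Z$.

**Definition 3 (Lattice).** A *lattice* is a submodule $L\subseteq F$ of finite codimension. We put $d(L)=N-\dim F/L$. The *invariant factors* of $L$ are the polynomials $f_1\mid\dots\mid f_s$, unique up to constants, with $F/L\cong\bigoplus_iR/(f_i)$. The lattice is *balanced* if
$$\dim L_j=(d(L)-js)_+\qquad\text{for all }j\in\mathbb Z.$$

The inequality "$\ge$" holds for every lattice, and $F$ is balanced. We use two standard consequences of the structure theory of $R$-modules.

- For $q\ne0$, the lattice $qL$ has invariant factors $qf_1,\dots,qf_s$. In particular $d(qL)=d(L)-s\deg q$.
- A generic element $r$ of $F/L$ has order $f_s$. Such an element generates a direct summand, so $L+Rr$ has invariant factors $1,f_1,\dots,f_{s-1}$.

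A *frame of level $j$* is a matrix $W$ of $s$ columns from $F_j$ with $[W]_j$ regular. If $u\in R^s$ has degree $k$ and leading coefficient $u_k$, then $Wu$ has leading term $[W]_ju_kz^{k-j-1}$. Division with remainder therefore gives
$$L=WR^s\oplus L_{j+1}\qquad\text{for every submodule }L\text{ with }WR^s\subseteq L\subseteq F. \tag{3.1}$$

If $P^HV$ is regular, $V$ is a frame of level $0$. By (3.1), $F/VR^s\cong\mathcal P^\perp$, where $z$ acts as $Z$ and the class of $r$ is $\Pi r$. So $Z$ has the invariant factors of $VR^s$, padded with ones to length $s$, and
$$\dim\mathcal M(V,r)=d(VR^s+Rr). \tag{3.2}$$

### 3.2. Robust Lattices

To exclude breakdowns we need a property of the recycling data that survives every run, whatever the relaxations are.

For $C\in F^t$ let $RC$ be the submodule generated by its $t$ vectors. Put $d_t(K)=\max_Cd(K+RC)$.

**Definition 4 (Robust Lattice).** A tuple $C\in F^t$ is *good* for the lattice $K$ if $d(K+RC)=d_t(K)$ and $K+RC$ is balanced. The lattice $K$ is *robust* if it has a good tuple for every $t\ge1$.

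Only $t<s$ matters, since $s$ vectors can generate $F$.

**Lemma 1 (Openness).** *The good tuples form a Zariski open subset of $(F/K)^t$.*

*Proof:* The space $\mathcal S(C)=(K+RC)/K$ is spanned by the columns of a block Krylov matrix that depends linearly on $C$. So its dimension is maximal on an open set.

Let $E_j$ be the image of $F_j$ in $F/K$. Then
$$\dim(K+RC)_j=\dim K_j+\dim(\mathcal S(C)\cap E_j).$$
On the open set above, the condition $\dim(K+RC)_j\le(d_t(K)-js)_+$ is thus a lower bound on the dimension of $\mathcal S(C)+E_j$, which is an open condition. It holds automatically if $F_j=\{0\}$, and also if $j\le0$ and $E_j=F/K$. This leaves finitely many $j$. q.e.d.

**Lemma 2 (Inheritance).** *Let $K$ be robust with invariant factors $f_1,\dots,f_s$.*

1. *For generic $r\in F/K$, the lattice $K+Rr$ is balanced and robust.*
2. *For every polynomial $q\neq0$, the lattice $qK$ is robust.*
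3. *Let $K'\subseteq K$ with $K/K'\cong R/(\delta)$ and $\delta$ coprime to $f_s$. Then $K'$ is robust, with invariant factors $f_1,\dots,f_{s-1},f_s\delta$.*

*Proof:* (1) Balancedness is the case $t=1$ of Lemma 1. For $1\le t<s$, the good tuples $(r,C)\in(F/K)^{t+1}$ form a nonempty open set. So a generic $r$ is the first entry of one of them. Since $d_t(K+Rr)\le d_{t+1}(K)$, the remaining tuple $C$ is good for $K+Rr$.

(2) It suffices to treat $q=z-\zeta$ and $t<s$. For any $C\in F^t$ we have $qK+RC=q(K+RC)+RC$. Modulo $q(K+RC)$, the module $RC$ is spanned over $\mathbb C$ by $t$ vectors. Hence
$$d_t(qK)\le d_t(K)-s+t. \tag{3.3}$$

Let $L=K+RC_0$ with $C_0$ good for $K$, and put $d=d(L)=d_t(K)$. The map $L_j\to L/qL\cong\mathbb C^s$ has kernel $qL_{j+1}$. Its image $E_j$ therefore has dimension
$$e_j=(d-js)_+-(d-js-s)_+ .$$

Choose $C$ generic in $(L/qK)^t$. Then $K+RC=L$, because this condition is open and holds for $C_0$. Moreover $C$ spans a $t$-dimensional subspace $\mathcal S$ of $L/qL$ with $\dim(\mathcal S\cap E_j)=(e_j+t-s)_+$ for all $j$, as there are only finitely many distinct $E_j$.

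The lattice $L'=qK+RC=qL+RC$ is the preimage of $\mathcal S$. So $d(L')=d-s+t$, which is maximal by (3.3). Finally
$$\dim L'_j=(d-js-s)_++(e_j+t-s)_+=(d-s+t-js)_+ ,$$
as one checks in the three cases $d-js\ge s$, $\;0\le d-js<s$ and $d-js<0$. Thus $C$ is good for $qK$.

(3) By coprimality, $F/K'=K/K'\oplus D$ with $D\cong F/K$. This gives the invariant factors.

Let $C$ be good for $K$. Add an element of $K$ to its first vector $c$, such that the component of $c$ in $K/K'$ is a generator. Then $f_sc$ generates $K/K'$, so $K'+RC=K+RC$. Since $d_t(K')\le d_t(K)$, the tuple $C$ is good for $K'$. q.e.d.

The computation in (2) is the familiar one showing that a general elementary modification of a balanced vector bundle on the projective line is balanced.

### 3.3. One Run

**Lemma 3 (Transversality).** *Let $Z$ be a nonderogatory operator on a space $\mathcal X$, and let $\mathcal W\subseteq\mathcal X$ have codimension $k$. Then $\mathcal K_k(Z;y)\cap\mathcal W=\{0\}$ for generic $y\in\mathcal X$.*

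*Proof:* Let $\mathcal W$ be the common kernel of the functionals $\lambda_1,\dots,\lambda_k$. It suffices to find one $y$ with $\det[\lambda_i(Z^{j-1}y)]_{i,j=1}^k\ne0$.

Take a cyclic vector $c$ and $y=e^{tZ}c$. The determinant is then the Wronskian of the entire functions $t\mapsto\lambda_i(e^{tZ}c)$. They are linearly independent because $c$ is cyclic. Hence their Wronskian does not vanish identically. q.e.d.

We now strip the relaxations from Algorithm 1. Let $W_0$ be a frame of level $\sigma\in\{-1,0\}$, and let $y_0=r\in\mathbb C^N$. As long as $W_j$ is a frame of level $\sigma+j$, define
$$\hat\Pi_jw=w-W_j[W_j]_{\sigma+j}^{-1}[w]_{\sigma+j},$$
$$y_{j+1}=\hat\Pi_jy_j,\qquad W_{j+1}=[\hat\Pi_jz\,y_{j+1},\dots,(\hat\Pi_jz)^sy_{j+1}].$$
The map $\hat\Pi_j$ sends $F_{\sigma+j}$ to $F_{\sigma+j+1}$. All these vectors lie in $W_0R^s+Rr$.

A recycled start corresponds to $\sigma=0$ and $W_0=V$. The Krylov start corresponds to $\sigma=-1$ and $W_0=I_s$, because then $y_1=r$ and $W_1=[Ar,\dots,A^sr]$.

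**Lemma 4 (Removing the Relaxations).** *After $j$ cycles without breakdown, Algorithm 1 holds $r=\pi y_{j-\sigma}$ and $V=\pi W_{j-\sigma}$, where $\pi$ is the product of the polynomials $q$ applied so far. At the start of the next cycle, $P^HA^kV$ is regular if and only if $W_{j-\sigma}$ is a frame of level $j$.*

*Proof:* We use induction on $j$. At the start of the next cycle we have $k=j-\deg\pi$. For $w\in F_j$ we get $\pi w\in F_k$ and $P^HA^k(\pi w)=c\,[w]_j$, where $c\neq0$ is the leading coefficient of $\pi$. This gives the criterion for regularity, and also $\Pi_k(\pi w)=\pi\hat\Pi_{j-\sigma}w$.

Step (b) applies $A$ only to vectors of $F_1$, where it acts as $z$. Step (c) applies $q(A)$ only to vectors of $F_\ell$, where it acts as $q(z)$. q.e.d.

**Lemma 5 (One Run).** *Let $K=W_0R^s$ be robust with invariant factors $f_1,\dots,f_s$, where $f_s(0)\ne0$ and $g=\deg f_s\ge1$. Put $\tau=\lceil g/s\rceil$. For generic $r\in\mathbb C^N$ and $L=K+Rr$ the following holds.*

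1. *We have $d(L)=g+(\sigma+1)s$. For $0\le j\le g/s$, the matrix $W_j$ is a frame of level $\sigma+j$ and $W_jR^s+Ry_j=L$.*
2. *The vectors $y_1,\dots,y_\tau$ are nonzero. The columns of $W_\tau$ span $L_{\sigma+\tau}$, which has dimension $g-(\tau-1)s$, and $L_{\sigma+\tau+1}=\{0\}$.*
3. *For $1\le j\le g/s$, the lattice $W_jR^s$ is robust. Its invariant factors are $1,f_1,\dots,f_{s-2},f_{s-1}\delta_j$ for some polynomial $\delta_j$ with $\delta_j(0)\ne0$.*

*Proof:* By (3.1), $F/K\cong F_{\sigma+1}\subseteq\mathbb C^N$, and $d(K)=(\sigma+1)s$. On $F_{\sigma+1}$ the variable $z$ acts as $Z=\hat\Pi_0z$, which is regular since $f_s(0)\neq0$. On $F_{\sigma+2}$ the operator $Z$ is plain multiplication by $z$. Write
$$y=y_1,\qquad \mathcal K_k=\mathcal K_k(Z;y),\qquad \mathcal X_j=L_{\sigma+j+1}.$$

*Step 1: the generic conditions.* For generic $r$ the vector $y$ has order $f_s$, and by Lemma 2(1) the lattice $L$ is balanced and robust. Then $d(L)=g+(\sigma+1)s$, $\mathcal X_0=\mathcal K_g$ and $\dim\mathcal X_j=(g-js)_+$.

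We claim that generically, in addition, for $1\le j\le g/s$ and all roots $\zeta$ of $zf_s$,
$$\mathcal K_{js}\cap\mathcal X_j=\{0\}, \tag{3.4}$$
$$Z\mathcal K_{js}\cap\mathcal X_j=\{0\}, \tag{3.5}$$
$$Z\mathcal K_{js}\cap(Z-\zeta)\mathcal X_j=\{0\}. \tag{3.6}$$
Each condition reads $\mathcal K_{js}\cap B\mathcal X_j=\{0\}$, where $B$ is $I$, $Z^{-1}$ or $Z^{-1}(Z-\zeta)$. Each such $B$ maps $\mathcal X_j$ injectively into $\mathcal X_0$, because $F$ is torsion-free.

When $y$ has order $f_s$, the condition therefore says that the linear system
$$\chi(Z)y\in F_{\sigma+j+1},\qquad\psi(Z)y=B\chi(Z)y,\qquad\deg\chi<g,\quad\deg\psi<js,$$
has only the solution $\chi=\psi=0$. Its coefficients are linear in $r$, so the condition is open.

To see that it can be met, fix one balanced $L$ as above. Replacing $r$ by any cyclic vector of $\mathcal X_0$ does not change $L$. The subspace $B\mathcal X_j$ has codimension $js$ in $\mathcal X_0$, so Lemma 3 provides a suitable cyclic vector. There are finitely many conditions, and the claim follows. For $j=0$, (3.4) and (3.5) are trivial.

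*Step 2: the iteration.* We show by induction for $0\le j\le g/s$:

- $W_j$ is a frame of level $\sigma+j$, and $W_jR^s+Ry_j=L$;
- the columns of $W_1,\dots,W_j$ form a basis of $Z\mathcal K_{js}$;
- $y_{j+1}\in y+Z\mathcal K_{js}$.

This is clear for $j=0$. Assume it for some $j$ with $js<g$. Put $w_0=y_{j+1}$, and let $w_1,\dots,w_s$ be the columns of $W_{j+1}$. All of them lie in $\mathcal X_j$.

We have $w_0=\phi_0(Z)y$ with $\phi_0(0)=1$ and $\deg\phi_0\le js<g$. Hence $w_0\ne0$, and (3.4) forces $\deg\phi_0=js$. By construction $w_i\in Zw_{i-1}+Z\mathcal K_{js}$. So $w_i=\phi_i(Z)y$ with $\deg\phi_i=js+i$ and $\phi_i(0)=0$ for $i\ge1$. Consequently
$$Z\mathcal K_{js}+\operatorname{range}W_{j+1}=Z\mathcal K_{(j+1)s}. \tag{3.7}$$

Suppose $(j+1)s\le g$. Then $w_1,\dots,w_s$ are independent. By (3.5) for $j+1$, no nontrivial combination of them lies in $\mathcal X_{j+1}$. So $W_{j+1}$ is a frame of level $\sigma+j+1$, and the last two assertions follow for $j+1$.

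In the same way, (3.4) shows that $\tilde W=[w_0,\dots,w_{s-1}]$ is a frame of level $\sigma+j+1$. The recursion reads
$$z\tilde W-W_{j+1}=W_j\,[W_j]_{\sigma+j}^{-1}\,[\tilde W]_{\sigma+j+1},$$
and the constant factor on the right is regular. Hence the columns of $W_j$, and then also $y_j$, lie in $W_{j+1}R^s+Ry_{j+1}$. This completes the induction and proves (1).

For $j=\tau-1$, the right side of (3.7) is $\mathcal X_0$. Since $\operatorname{range}W_\tau\subseteq\mathcal X_{\tau-1}$, (3.5) yields $\operatorname{range}W_\tau=\mathcal X_{\tau-1}$. Also $\mathcal X_\tau=\{0\}$. We have seen that $y_{j+1}\neq0$ whenever $js<g$, so (2) holds.

*Step 3: the new lattice.* Let $1\le j\le g/s$ and $K'=W_jR^s$. By (1), $L/K'$ is cyclic, say $L/K'\cong R/(\delta_j)$. By (3.1), $L=K'\oplus\mathcal X_j$.

Suppose $\delta_j(\zeta)=0$. Then there is a nonzero $w\in\mathcal X_j$ with $(z-\zeta)w\in K'$. As $(z-\zeta)w\in F_{\sigma+j}$, it is a combination of the columns of $W_j$ with constant coefficients. It is thus a nonzero element of $Z\mathcal K_{js}\cap(Z-\zeta)\mathcal X_j$.

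By (3.6), $\delta_j$ is therefore coprime to $zf_s$. The robust lattice $L$ has invariant factors $1,f_1,\dots,f_{s-1}$, and Lemma 2(3) gives (3). q.e.d.

## 4. The Memory of M(s)stab(ℓ)

### 4.1. Exact Termination

We call a chain *generic* if every $r^{(\iota)}$ avoids the exceptional set of Lemma 5. This set lies in an algebraic hypersurface that is determined by $A$, $P$ and the earlier runs.

A chain is therefore generic with probability one if each $r^{(\iota)}$ has a conditional density on $\mathbb C^N$ or $\mathbb R^N$, given the past. An example is any time stepping scheme in which arbitrarily small independent Gaussian noise is added to the right-hand side after the initial guess has been chosen.

**Theorem 1 (Memory of a Chain).** *Under the assumptions of section 2, the following holds for every system $\iota$ of a generic chain. The polynomials in step (c) and the fetching points may be chosen by any rule.*

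1. *The first $s-1$ invariant factors of the deflated matrix of $V^{(\iota)}$ are*
$$f_i=p_{\iota-1}p_{\iota-2}\cdots p_{\iota-i},\qquad i=1,\dots,s-1.$$
2. *The smallest $\mathcal M$-space has dimension*
$$m_\iota=N-\sum_{k=1}^{s-1}(s-k)\,J_{\iota-k}. \tag{4.1}$$
3. *The run does not break down. It completes exactly $\lceil m_\iota/s\rceil-1$ cycles, and the next step (a) gives $r=0$.*
4. *The levels of its fetching points are exactly the positive multiples $J$ of $\ell$ with $J\le m_\iota/s-1$. There is at least one.*

*Proof:* We show by induction that Lemma 5 applies to every run, with the factors $f_1,\dots,f_{s-1}$ stated in (1).

For $\iota=1$ we have $\sigma=-1$ and $K=R^s$. The quotient $F/K$ is $\mathbb C^N$, with $z$ acting as $A$. So the invariant factors are $1,\dots,1,\det(zI-A)$, and the last one does not vanish at $0$. A cyclic vector $c$ of $A$ gives $K+Rc=F$, so $K$ is robust. Lemma 5 with $j=1$ gives (1) for $V^{(1)}=W_1$, and also $V^{(1)}R^s+Rr^{(1)}=L$.

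Now let Lemma 5 apply to run $\iota$, with $\sigma=0$ and $W_0=V^{(\iota)}$ if $\iota\ge2$. By (3.2),
$$m_\iota=d(L)=N-\sum_{i=1}^{s-1}\deg f_i .$$
Inserting (1) gives (4.1).

By Lemmas 4 and 5, the first $\tau+\sigma$ cycles can be performed and leave a nonzero residual. In the next step (a), a suitable $\gamma$ exists because $y_\tau\in\operatorname{range}W_\tau$. Every such $\gamma$ gives $y_\tau-W_\tau\gamma\in L_{\sigma+\tau+1}=\{0\}$. As $m_\iota=g+(\sigma+1)s$, we have $\tau+\sigma=\lceil m_\iota/s\rceil-1$. This is (3).

The matrix $W_j$ is a frame for $j\le g/s$, whereas $W_\tau$ has rank less than $s$ if $\tau>g/s$. This gives the levels in (4). The deflated matrix has order $N-s$ and at most $s$ invariant factors. Hence
$$m_\iota-s\ge(N-s)/s\ge s\ell ,$$
and $J=\ell$ is one of the levels.

Finally, $V^{(\iota+1)}=p_\iota W_j$ with $j=J_\iota-\sigma$. By Lemma 5(3) and Lemma 2(2), the lattice $V^{(\iota+1)}R^s$ is robust with invariant factors
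$$p_\iota,\quad p_\iota f_1,\quad\dots,\quad p_\iota f_{s-2},\quad p_\iota f_{s-1}\delta_j .$$
The last one does not vanish at $0$. This completes the induction. q.e.d.

**Remark 1 (Saturation).** For $\iota=2$, formula (4.1) gives the $(s-1)J_1$ reduced dimensions of [9], and shows that this count is sharp. If every run is fetched at the same level $J$, the gain grows to $\binom s2J$ at system $s$ and stays there. Older runs contribute nothing.

### 4.2. The Cost along the Chain

Put $n=N-s$ and $g_\iota=m_\iota-s$. Run $\iota$ takes $\lceil g_\iota/s\rceil$ cycles. Its *latest* fetching point has level $\ell\lfloor g_\iota/(s\ell)\rfloor$.

Let $u_k$ be the probability that the running total of a fair die with faces $1,\dots,s$ is ever equal to $k$. This is the renewal sequence [3, Ch. XIII] given by $u_k=0$ for $k<0$, $u_0=1$, and
$$u_k=(u_{k-1}+\dots+u_{k-s})/s\qquad(k\ge1).$$

**Theorem 2 (Cost of a Chain).** *In a generic chain that always uses the latest fetching point,*
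$$|g_\iota-n\,u_{\iota-1}|<(s+6)\,\ell\qquad\text{for all }\iota\ge1.$$
*Thus run $\iota$ costs $(1+1/s)\,n\,u_{\iota-1}+O(s\ell)$ MVs, with an absolute constant. Moreover,*
$$u_k=\tfrac1s\left(1+\tfrac1s\right)^{k-1}\ \ (1\le k\le s),\qquad u_1\le u_k\le u_s<\tfrac es\ \ (k\ge1),\qquad \lim_{k\to\infty}u_k=\tfrac2{s+1}.$$

*Proof:* Let $\rho_\iota=g_\iota-sJ_\iota$, so that $0\le\rho_\iota<s\ell$. By (4.1),
$$\sum_{k=0}^{s-1}(s-k)J_{\iota-k}=n-\rho_\iota .$$
The polynomial $h(x)=\sum_{k=0}^{s-1}(s-k)x^k$ satisfies $(1-x)h(x)=s-x-\dots-x^s$. Hence $s/h(x)=\sum_kc_kx^k$ with $c_k=u_k-u_{k-1}$. Inverting the convolution gives $sJ_\iota=\sum_{k=0}^{\iota-1}c_k(n-\rho_{\iota-k})$, that is,
$$g_\iota-n\,u_{\iota-1}=-\sum_{k=1}^{\iota-1}c_k\rho_{\iota-k}.$$
It remains to show $\sum_{k\ge1}|c_k|<1+6/s$ and the statements on $u_k$.

For $k\ge2$ we have $c_k=(u_{k-1}-u_{k-s-1})/s$. This gives the formula for $u_1,\dots,u_s$.

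Split $u_1,u_2,\dots$ into consecutive blocks of length $s$, and let $\Delta_0,\Delta_1,\dots$ be the differences between the largest and smallest entry of each block. Then $\Delta_0=u_s-u_1<2/s$. All entries after a block are convex combinations of its entries.

In the $j$th entry of the next block, the $i$th entry has weight at least $1/s$ if $i\ge j$. If $i<j$, it has weight at least $i/s^2$, contributed by the first $i$ entries of that next block. So its weight is always at least $i/s^2$. These bounds sum to more than $1/2$, whence $\Delta_{b+1}\le\Delta_b/2$.

Therefore $u_k$ stays in $[u_1,u_s]$ and converges. The identity $\sum_{k=0}^{s-1}(s-k)u_{i-k}=s$ for $i\ge0$ gives the limit. Finally,
$$|c_1|+|c_{s+1}|<1,\qquad\sum_{k=2}^s|c_k|=\Delta_0,\qquad\sum_{k\ge s+2}|c_k|\le\sum_b\Delta_b\le2\Delta_0 .$$
The total is less than $1+6/s$. q.e.d.

**Remark 2 (Never Updating is Better).** Suppose instead that the data from the latest fetching point of the first run is used for all later systems. Each of them then has $m-s<n/s+(s-1)\ell$ for generic residuals.

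This is optimal up to the rounding term. For any $V$ with $P^HV$ regular, the largest invariant factor has degree at least $n/s$, so $m-s\ge n/s$ for generic $r$.

To leading order in $N$, the chain is more expensive by the factor $su_{\iota-1}$. This factor rises to $(1+1/s)^{s-1}<e$ at system $s+1$ and tends to $2s/(s+1)$.

### 4.3. Special Right-Hand Sides

Some assumption on the right-hand sides is needed in Theorem 1. Without one, we retain an upper bound, obtained by extending the add-space count of [9].

**Lemma 6 (Arbitrary Residuals).** *Suppose a chain, generic or not, has been carried out up to system $\iota$. Let $t_\kappa$ be the dimension of $\mathcal Q_\kappa=\operatorname{span}\{r^{(\kappa+1)},\dots,r^{(\iota)}\}$. Then*
$$m_\iota\le N-\sum_{\kappa=1}^{\iota-1}(s-t_\kappa)_+\,J_\kappa .$$

*Proof:* Put $H^{(1)}=F$ and $H^{(\kappa+1)}=p_\kappa H^{(\kappa)}+R\mathcal Q_\kappa$. By induction and Lemma 4, $H^{(\kappa)}$ contains $\mathcal Q_\kappa$, $r^{(\kappa)}$ and the columns of $V^{(\kappa)}$.

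The quotient $H^{(\kappa)}/H^{(\kappa+1)}$ is $(R/(p_\kappa))^s$ modulo a submodule with $t_\kappa$ generators. Its dimension is thus at least $(s-t_\kappa)_+J_\kappa$. Now use (3.2). q.e.d.

Since $t_\kappa\le\iota-\kappa$, formula (4.1) is the worst case for given levels. If all initial residuals lie in a space of dimension $t<s$, then $m_\iota\ge s$ gives $\sum_\kappa J_\kappa\le n/(s-t)$. Such a chain can be continued only finitely often, in contrast to Theorem 1(4).

## 5. Examples and the Fetching Point

### 5.1. Examples

The following values are evaluations of Theorem 1, not floating-point experiments. We take $N=40$ and $\ell=1$, as in the termination tests of [9], with generic residuals and latest fetching points.

| system $\iota$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $m_\iota$ for $s=2$ | 40 | 21 | 31 | 26 | 28 | 27 | 28 | 27 |
| cycles for $s=2$ | 19 | 10 | 15 | 12 | 13 | 13 | 13 | 13 |
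| $m_\iota$ for $s=4$ | 40 | 13 | 16 | 18 | 23 | 19 | 20 | 18 |
| cycles for $s=4$ | 9 | 3 | 3 | 4 | 5 | 4 | 4 | 4 |

The dimensions 21 and 13 agree with the bounds found in [9] for the second system.

For $s=6$ and large $N$, systems $2,\dots,8$ cost about $1$, $1.17$, $1.36$, $1.59$, $1.85$, $2.16$ and $1.52$ times as much as the second. The limit is $12/7$.

### 5.2. How to Choose the Fetching Point

Fetching early leaves more work for the next system. That longer run, however, can supply better data to its successors. We show that this never pays off in the mean.

**Theorem 3 (Optimal Fetching).** *Among all generic chains and for every $\nu$, the sum $m_1+\dots+m_\nu$ is minimized by always using the latest fetching point. For this choice,*
$$\lim_{\nu\to\infty}\frac1\nu\sum_{\iota=1}^\nu m_\iota=N-\binom s2\,\ell\,\alpha\ \ge\ s+\frac{2n}{s+1},$$
*where*
$$\alpha=\max\Big\{a\ge0:\ \sum_{k=1}^s\lceil ka\rceil\le\lfloor n/\ell\rfloor\Big\}.$$

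*Proof:* The maximum exists because the sum is left-continuous, nondecreasing and unbounded in $a$. Let $n'=\lfloor n/\ell\rfloor$ and $S_\iota=\ell^{-1}\sum_{\kappa\le\iota}J_\kappa$. By (4.1), the condition $sJ_\iota\le g_\iota$ of Theorem 1(4) is equivalent to
$$\sum_{k=1}^s(S_\iota-S_{\iota-k})\le n'. \tag{5.1}$$
The latest fetching point thus gives $S_\iota=\lfloor(n'+\sum_{k=1}^sS_{\iota-k})/s\rfloor$, and any other gives less. The right side is monotone in the earlier values. By induction, latest fetching maximizes every $S_\iota$. The first claim follows from
$$\sum_{\iota=1}^\nu m_\iota=\nu N-\ell\sum_{k=1}^{s-1}(s-k)S_{\nu-k}. \tag{5.2}$$

We now show $S_\iota/\iota\to\alpha$ for latest fetching. The bound $S_\iota\ge\lfloor\alpha\iota\rfloor$ holds for $\iota\le0$. It follows inductively for all $\iota$ from $\lfloor\alpha(\iota-k)\rfloor\ge\lfloor\alpha\iota\rfloor-\lceil k\alpha\rceil$ and the definition of $\alpha$.

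Suppose $\limsup S_\iota/\iota>\beta>\alpha$. Then $S_\iota-\beta\iota$ is unbounded above, so at some $\iota>s$ it exceeds its $s$ preceding values. There $S_\iota-S_{\iota-k}\ge\lceil k\beta\rceil$ for $k=1,\dots,s$. With (5.1) this contradicts the maximality of $\alpha$.

Now (5.2) gives the limit. The inequality follows from $\ell\alpha\,s(s+1)/2\le n$. q.e.d.

In the table above, $\alpha=25/2$ for $s=2$ and $\alpha=7/2$ for $s=4$. The limiting mean dimensions are $27.5$ and $19$.

## 6. Conclusion

For generic right-hand sides, and under the assumptions of section 2, the gain from chained recycling does not accumulate indefinitely. A cycle that is handed on saves $s-1$ dimensions in the next system, $s-2$ in the one after, and none from the $s$th on. No rule for the relaxations changes this.

The consequences depend on the length of the runs. If all runs are fetched at the same level, updating the data raises the number of reduced dimensions by the factor $s/2$. If all runs are fetched just before termination, updating raises the long-run cost by the factor $2s/(s+1)$, to leading order in $N$. How far these laws describe convergence to a tolerance in floating-point arithmetic remains open.
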